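# Interaction-SGD: Order-Dependent Kernels and the Sample Complexity of Missing Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Training examples often reveal only some of their attributes. For least squares, polynomially many additional examples make up for this. For the absolute and the hinge loss, a budget on attributes is known to limit the accuracy, but the number of examples needed for an attainable accuracy has remained open. In this work, we determine it. With $m\ge d^3$ examples and $k<d$ chosen attributes per example, the minimax excess risk of linear prediction is of order $1/k+\sqrt{(d-k)/(dk\log m)}$. If attributes are missing at random, accuracy $\varepsilon$ is governed by the probability of observing $\Theta(1/\varepsilon)$ given attributes together. In high dimension, any constant rate of independent missingness therefore slows learning to $\Theta(1/\log m)$. This rate persists for norm-bounded ReLU networks of any fixed depth, up to powers of $\log\log m$. The lower bounds represent interaction indices as weighted least square (WLS) coefficients. For linear models, a polynomial-time algorithm, Interaction-SGD, attains the rates.

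## 1 Introduction

Incomplete examples are common in machine learning, for instance when each patient undergoes only a few of the available tests. A basic question is the exchange rate between attributes and examples (Ben-David & Dichterman, 1998; Cesa-Bianchi et al., 2010a). The squared loss of a linear model couples at most two attributes at a time. Accordingly, $O(d/(k\varepsilon^2))$ examples with $k\ge2$ of $d$ attributes suffice for excess risk $\varepsilon$ (Hazan & Koren, 2012).

The losses behind support vector machines couple all attributes, and much less is known about them. Hazan & Koren (2012) obtain a quasi-polynomial bound for support vector regression, but meet the budget only in expectation. They list the dependence on $\varepsilon$, and the case of randomly missing data, as open questions. Bullins et al. (2016) show that a strict budget makes some accuracies unattainable. The sample complexity of the attainable ones has remained unknown.

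Our lower bounds have a parallel in explainable machine learning. Fumagalli et al. (2024) show that the pairwise Shapley interaction index, an alternating sum, is also the solution of a WLS problem whose kernel is adapted to the interaction order. Such a double representation has a consequence for learning. An interaction index ignores everything of lower order, while a kernel is nonnegative and can serve as a data distribution. Together they describe a signal that no small group of attributes reveals.

**Contribution.** We construct order-dependent kernels for ridge functions and use them to obtain the rates in Table 1.

1. **Chosen attributes:** We determine the minimax rate for every budget (Theorem 3.5). For $k\le d/2$ and $C/k\le\varepsilon\le c/\sqrt{k\log d}$, the sample complexity is $\exp(\Theta(1/(k\varepsilon^2)))$.
2. **Randomly missing attributes:** We bound the risk from both sides for every exchangeable mechanism (Theorem 3.6). The bounds are tight for the two standard mechanisms (Corollary 3.7), and show that choosing attributes can save exponentially many examples.
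3. **ReLU networks:** We show that each layer costs at most a logarithmic factor in the interaction order (Theorem 3.8).

*Table 1: Minimax excess risk of linear prediction with the absolute or hinge loss, up to absolute constants.*

| Observed attributes | Rate | Range |
|---|---|---|
| $k$, chosen by the learner | $\frac1k+\sqrt{\frac{d-k}{dk\log m}}$ | $m\ge d^3$ |
| $k$, uniformly random | $\frac1k+\frac{\log(d/k)}{\log m}$ | $m\ge d^4$ |
| each with probability $p$ | $\min\{1,\frac{\log(1/p)}{\log m}\}$ | Corollary 3.7 |

**Related Work.** The closest work is by Bullins et al. (2016). Their lower bounds hold for unlimited data, and are of order $d^{-3/2}$ for the absolute loss and exponentially small in $d$ for the hinge loss. Their upper bound does not match. Zhou et al. (2024) obtain excess risk $O(k^{-1/2})$ from sufficiently accurate $k$-way marginals. Cesa-Bianchi et al. (2010b) and Hazan & Koren (2012) smooth the loss and estimate its gradient from a random number of observations. We follow this plan with a different estimator.

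Several tools come from other problems. Smooth approximation and moment matching are standard for nonsmooth functionals (Lepski et al., 1999; Cai & Low, 2011). A rate with two regimes like ours occurs for populations of binomial parameters (Vinayak et al., 2019). Indistinguishability is dual to low-order approximation (Bogdanov et al., 2016). Our estimator uses inverse probability weights (Horvitz & Thompson, 1952), as in population recovery (Dvir et al., 2012).

For networks, Goel et al. (2017) compose polynomials layer by layer, which multiplies the degrees. We use a telescoping sum instead, as in multilevel Monte Carlo (Giles, 2008) and its quantum version for nested expectations (Blanchet et al., 2025).

## 2 From Missing Attributes to Interactions

**Notations.** Let $N:=\{1,\dots,d\}$. For a vector $a$, let $\Sigma a$ be the sum of its entries, $\|a\|$ its Euclidean norm, and $a_T$ the vector with the entries outside $T$ set to zero. Logarithms are natural. The constants $c,C>0$, and those in $\asymp$, are absolute unless stated otherwise.

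Examples $(x,y)$ are drawn independently from an unknown distribution with $x\in\mathbb R^d$ and $\|x\|\le1$. The loss is either $\ell(s,y)=|s-y|$ with $y\in[-1,1]$, or $\ell(s,y)=(1-ys)_+$ with $y\in\{\pm1\}$. The risk $\mathcal R(f):=\mathbb E\,\ell(f(x),y)$ is measured on complete examples. We compare with
$$\mathcal F_0:=\{x\mapsto\langle w,x\rangle:\|w\|\le2\}.$$
The radius exceeds one so that the kink of the hinge loss lies within the range of predictions.

**Definition 2.1 (Minimax Excess Risk).** For learners with $m$ examples, let
$$\mathcal E:=\inf_{\text{learner}}\ \sup_{\text{distribution}}\Big[\mathbb E\,\mathcal R(\hat f)-\inf_{f\in\mathcal F_0}\mathcal R(f)\Big].$$
The learner may be randomized, and its output $\hat f$ may be any measurable function.

### 2.1 Chosen and Random Observations

Labels are always visible. With *chosen* observations, the learner reads at most $k$ attributes of each example, adaptively and in any order.

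With *random* observations, each example comes with an independent set $T\subseteq N$ of visible attributes. Its size has a known distribution, and $T$ is uniform given its size. The probability of observing $K$ given attributes together is
$$\bar\mu_K:=\mathbb E\,\mu_K(|T|),\qquad\text{where}\quad\mu_K(t):=\binom tK\Big/\binom dK\le(t/d)^K .$$

### 2.2 Interaction Indices as Weighted Least Square Coefficients

For a set function $\nu$ and disjoint sets $S,T$, the discrete derivative is
$$\Delta_S(T):=\sum_{S'\subseteq S}(-1)^{|S|-|S'|}\nu(T\cup S').$$
A function $F$ on $\mathbb Z^n$ and a point $a$ define the set function $T\mapsto F(a_T)$. Its derivative of highest order is
$$\Delta F(a):=\sum_{T\subseteq\{1,\dots,n\}}(-1)^{n-|T|}F(a_T).$$
We call any finite linear combination of the values $\Delta F(a)$ an *interaction index of order $n$*. It vanishes whenever $F$ ignores a coordinate.

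**Definition 2.2 (Design).** A design consists of a finitely supported probability vector $W$ on $\mathbb Z^n$, the *kernel*, and a feature $X:\mathbb Z^n\to\{\pm1\}$. Its WLS coefficient is
$$\phi(F):=\arg\min_{\beta\in\mathbb R}\sum_aW(a)\big(F(a)-\beta X(a)\big)^2=\sum_aW(a)X(a)F(a).$$
It has *radius* $B$, *spacing* $M$ and *contrast* $\gamma>0$ if, for some integer $u$, every $a$ in the support satisfies $\|a\|\le B$ and $\Sigma a\in u+M\mathbb Z$, and $\phi(\mathbf 1_{\Sigma a=u})\ge\gamma$.

## 3 Order-Dependent Kernels for Missing Attributes

We first construct hard instances, then introduce the algorithm, and finally combine the two. Appendix A contains the proofs.

### 3.1 Hard Instances via Weighted Least Squares

The uniform kernel on $\{0,1\}^n$ with the parity feature gives the Banzhaf interaction index, up to scaling. Its contrast is only of order $n^{-1/2}$. Like Fumagalli et al. (2024), we adapt the kernel to the order, which yields constant contrast.

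**Theorem 3.1 (Kernels).** There is an absolute constant $\gamma>0$ such that the following hold for all integers $n,M\ge1$.

(a) There is a design with radius $C\sqrt n$, spacing $1$ and contrast $\gamma$ whose WLS coefficient is an interaction index of order $n$.

(b) There is a design on $\{0,1\}^n$ with spacing $M$ and contrast $\gamma$ such that every subcube $Q$ with $r$ free coordinates satisfies
$$|\phi(\mathbf 1_Q)|\le Cn\,e^{-r/(2M^2)}\,|Q|/2^n .$$

Part (a) hides a signal exactly when one coordinate is missing. Part (b) hides an $M$ times larger signal approximately when many more than $M^2$ coordinates are missing. Both become learning problems in the same way.

**Proposition 3.2 (From Designs to Distributions).** Consider a design on $\mathbb Z^n$ with $n<d$, radius $B$, spacing $M\le B\sqrt n$ and contrast $\gamma$. For either loss there are distributions $P_+,P_-$ with the following properties.

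(i) Attribute $i\le n$ encodes $a_i$, attribute $n+1$ encodes a sign $z$, and all other attributes are zero. The measure $P_+-P_-$ is supported on one label, where it gives $(a,z)$ the mass $\frac12zW(a)X(a)$.

(ii) If the outputs of a learner under $P_+$ and $P_-$ are within total variation distance $\tau$, then its expected excess risk under one of them is at least $\gamma M/(60B\sqrt n)-2\tau$.

### 3.2 Interaction-SGD

We replace the derivative of the loss by a trigonometric polynomial, whose degree controls the interactions of all orders.

> **Algorithm 1: Interaction-SGD**
>
> **Require:** degree $D$, second moment bound $\Gamma$.
> 1. Set $w\leftarrow0$.
> 2. For each of the $m$ examples:
>    - observe $y$ and the attributes in a set $T$;
>    - form an estimate $\hat G$ of $g_y(\langle w,x\rangle)\,x$, with $g_y$ from Proposition 3.3;
>    - project $w-2\hat G/\sqrt{\Gamma m}$ onto the ball of radius $2$.
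> 3. Return the average of the $m$ points at which estimates were formed.

**Proposition 3.3 (Smoothing).** For every integer $D\ge1$ and label $y$, there is a trigonometric polynomial $g_y$ of degree at most $D$, with $|g_y|\le1$, for which the following holds. If, given $(w,x,y)$, the estimate has bias of norm at most $\beta$ and $\mathbb E\|\hat G\|^2\le\Gamma$, then Algorithm 1 has expected excess risk at most
$$C/D+4\beta+2\sqrt{\Gamma/m}.$$

Let $\nu(T):=g_y(\sum_{i\in T}w_ix_i)$, so that the target is $\nu(N)x$. By Bernstein's inequality, a difference with step $h$ multiplies the supremum norm of a trigonometric polynomial of degree $D$ by at most $\min\{2,D|h|\}$. Hence
$$|\Delta_S(T)|\le\prod_{i\in S}\min\{2,D|w_ix_i|\}.\tag{1}$$

Suppose that $T$ contains each $i$ independently with probability $p_i>0$. We reweight every visible interaction and skip the example if $T$ exceeds the budget:
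$$\hat G_i:=\mathbf 1_{|T|\le k}\,\mathbf 1_{i\in T}\,\frac{x_i}{p_i}\sum_{S\subseteq T\setminus\{i\}}\frac{\Delta_S(\{i\})}{\prod_{j\in S}p_j}.\tag{2}$$

**Proposition 3.4 (Reweighted Interactions).** Let $1\le k\le d$ and $\frac1d\sum_ip_i\le\frac{k}{4d-3k}$. Put
$$\rho:=\frac{k(d-k)}d,\qquad V:=\exp\Big(\sum_i\frac{1-p_i}{p_i}\min\{2,D|w_ix_i|\}^2\Big).$$
Then (2) has second moment at most $V/\min_ip_i$ and bias at most $\sqrt V e^{-\rho/8}$.

### 3.3 Optimal Rates for Linear Models

**Theorem 3.5 (Chosen Observations).** For $1\le k<d$ and $m\ge d^3$,
$$\mathcal E\asymp\frac1k+\sqrt{\frac{d-k}{dk\log m}} .$$

For $k\le d/2$, polynomially many examples thus give accuracy $k^{-1/2}$ up to a logarithm in $d$. The floor $1/k$, which is the precision limit studied by Bullins et al. (2016), is reached only after $e^{\Omega(k)}$ examples.

For random observations, we weight an example with $t$ visible attributes by the kernel $\mu_J(t)$, where the order $J$ is proportional to $1/\varepsilon$.

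**Theorem 3.6 (Random Observations).** For every size distribution, every $m\ge1$ and every order $2\le K\le d$,
$$\frac cK-2m\bar\mu_K\ \le\ \mathcal E\ \le\ C\Big(\frac1K+\sqrt{\frac{K}{m\bar\mu_K}}\Big).$$

Thus $K^3/\bar\mu_K$ examples suffice for accuracy $O(1/K)$, while $c/(4K\bar\mu_K)$ examples leave an error of $\Omega(1/K)$. In both theorems, Algorithm 1 attains the upper bound with $\mathrm{poly}(d)$ arithmetic operations per example.

**Corollary 3.7.**

(a) Suppose that attributes are visible independently with probability $p=e^{-\lambda}<1$. If $m\ge\max\{2,\lambda^{-5}\}$ and $d\ge C(1+\lambda^{-1}\log m)$, then $\mathcal E\asymp\min\{1,\lambda/\log m\}$.

(b) Suppose that $T$ is uniform of size $1\le k<d$. If $m\ge d^4$, then $\mathcal E\asymp1/k+\log(d/k)/\log m$.

For example, take $k=d/2$ and $\varepsilon=d^{-1/2}$ with $d$ large. A learner that chooses attributes needs polynomially many examples. One that receives random attributes needs $e^{\Theta(\sqrt d)}$.

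### 3.4 Near-Optimal Rates for ReLU Networks

Define the networks with $L$ hidden layers of arbitrary finite width by
$$\mathcal F_L:=\Big\{\sum_jv_j\,(f_j)_+\ :\ f_j\in\mathcal F_{L-1},\ \sum_j|v_j|\le2\Big\}.$$
Let $\mathcal E_L$ be the minimax excess risk with $\mathcal F_L$ in place of $\mathcal F_0$. Approximating each layer and the loss separately gives interaction order $\varepsilon^{-(L+1)}$. Working with the residuals between successive orders reduces this to nearly $1/\varepsilon$.

**Theorem 3.8 (Networks).** For random observations and $2\le K\le d$,
$$\mathcal E\ \le\ \mathcal E_L\ \le\ C_L\frac{\log^{L+1}(eK)}K+\frac{C_L^K}{\sqrt{m\bar\mu_K}},$$
where $C_L$ depends only on $L$. In particular, suppose that attributes are visible independently with a fixed probability $p\in(0,1)$. For $m\ge16$ and $d\ge C\log m$,
$$\frac c{\log m}\le\mathcal E_L\le\frac{C(\log\log m)^{L+1}}{\log m},$$
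with constants depending only on $p$ and $L$.

## 4 Limitations

The constants are not optimized, and we report no experiments. Theorem 3.5 does not cover $m<d^3$. For general size distributions, Theorem 3.6 leaves a constant factor in the order and a polynomial factor in $K$, and it does not describe accuracies far below $1/d$. Missingness must be independent of the data. The learner for networks is not computationally efficient, and we do not know whether its logarithmic factors are necessary.

## 5 Conclusion and Future Work

We determined how many examples compensate for missing attributes under the absolute and the hinge loss. Representing an interaction index as a WLS coefficient produced the hard distributions, and reweighting interactions produced a matching algorithm. Unlike for least squares, the cost is exponential and depends strongly on who selects the attributes.

Natural next steps are non-exchangeable mechanisms, and the finite-sample rate for networks with chosen attributes.

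## Appendix A: Proofs

We use two classical facts (DeVore & Lorentz, 1993). Bernstein's inequality states that $\|g'\|_\infty\le D\|g\|_\infty$ for trigonometric polynomials of degree at most $D$. The Jackson kernel is a probability density on $[-\pi,\pi]$ that is a trigonometric polynomial of degree at most $D$ and has first absolute moment at most $C/D$.

We write $\mathrm{Bin}_b$ for the mass function of the number of heads in $b$ fair coin flips. Its maximum lies between $1/(b+1)$ and $1/\sqrt{b+1}$.

### A.1 Proof of Theorem 3.1

The argument has four steps:

- Find a distribution and an oscillating function with disjoint spectra.
- Define an interaction index from them.
- Show that its masked terms nearly cancel, and read off the kernel.
- Stretch the oscillation to obtain part (b).

**Disjoint spectra.** Let $\kappa$ be the probability mass function on $\mathbb Z$ proportional to $(\sin(v/6)/v)^6$, extended continuously at zero. It is even, $\kappa(0)>0$, and its fourth moment $\kappa_4$ is finite. By Poisson summation, its Fourier series $\hat\kappa(\xi)$ vanishes for $1\le|\xi|\le\pi$, and so does $\hat\kappa''$.

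Let $\psi(v):=(-1)^v\kappa(v)$. Then $\|\psi\|_1=1$, and $\hat\psi(\xi)=\hat\kappa(\xi+\pi)$ vanishes for $|\xi|\le2$. Therefore, for every integer $s$,
$$\mathbb E_{v\sim\kappa}\,\psi(s-v)=0,\qquad\mathbb E_{v\sim\kappa}\,v^2\psi(s-v)=0.\tag{3}$$

**The index.** Let $H:=\Lambda n$ for a large integer constant $\Lambda$. For $q\in\mathbb Z$, define the cutoff $\chi(q):=\sum_{v\ge q}\mathrm{Bin}_{2H}(v)$. It is at least $1/2$ for $q\le H$ and zero for $q>2H$. For $u\in\mathbb Z$, let
$$\phi_u(F):=\mathbb E_{a\sim\kappa^{\otimes n}}\big[\psi(u-\Sigma a)\,\chi(\|a\|^2)\,\Delta F(a)\big].$$
This is an interaction index of order $n$. Since masking reduces the norm, it is also a signed measure on the ball of radius $\sqrt{2H}$.

Expanding $\Delta F$ gives $\phi_u=\sum_T(-1)^{n-|T|}\phi_{u,T}$. With $j:=n-|T|$, the measure $\phi_{u,T}$ assigns to a vector $b$ supported in $T$ the mass $\prod_{i\in T}\kappa(b_i)\cdot\Psi_j(u-\Sigma b,\|b\|^2)$, where
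$$\Psi_j(s,q):=\mathbb E_{v\sim\kappa^{\otimes j}}\big[\psi(s-\Sigma v)\,\chi(q+\|v\|^2)\big].$$

**Cancellation.** Let $U$ be the shift $q\mapsto q+1$ acting on functions, and let $\partial:=U-1$. For integers $b\ge0$,
$$U^b=1+b\,\partial+Q_b\,\partial^2,\qquad Q_b:=\sum_{l=0}^{b-2}(b-1-l)U^l .$$
The coefficients of $Q_b$ are nonnegative and sum to at most $b^2/2$.

Insert this identity into $\chi(q+\|v\|^2)=(\prod_{i\le j}U^{v_i^2}\chi)(q)$ and expand. If factor $i$ contributes $1$ or $v_i^2\partial$, then averaging over $v_i$ removes the term from $\Psi_j$, by (3). Only $\prod_i(Q_{v_i^2}\partial^2)$ remains. Hence, for every $q$,
$$\sum_s|\Psi_j(s,q)|\le(\kappa_4/2)^j\,\|\partial^{2j}\chi\|_\infty .$$

For $1\le j\le n$, the function $\chi$ is the convolution of $2j$ copies of $\mathrm{Bin}_{\lfloor H/j\rfloor}$ with a function bounded by one. By unimodality, $\|\partial\,\mathrm{Bin}_{\lfloor H/j\rfloor}\|_1\le2\sqrt{j/H}$. Applying one difference to each copy gives $\|\partial^{2j}\chi\|_\infty\le(4j/H)^j$.

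Write $\phi_u^*$ for the unmasked term, which has $j=0$. For large $\Lambda$,
$$\sum_u\|\phi_u-\phi_u^*\|_1\le\sum_{j=1}^n\binom nj\Big(\frac{2\kappa_4j}H\Big)^j\le\sum_{j\ge1}\Big(\frac{2e\kappa_4}\Lambda\Big)^j\le\frac{\kappa(0)}8 .$$

For $\Lambda\ge2\kappa_4$, Markov's inequality gives $\mathbb E\chi(\|a\|^2)\ge1/4$. Moreover,
$$\sum_u\|\phi_u^*\|_1\le1,\qquad\sum_u\phi_u^*(\mathbf 1_{\Sigma a=u})=\kappa(0)\,\mathbb E\chi(\|a\|^2).$$
It follows that $\sum_u\|\phi_u\|_1\le2$ and $\sum_u\phi_u(\mathbf 1_{\Sigma a=u})\ge\kappa(0)/8$. With $\gamma:=\kappa(0)/16$, some $u$ therefore satisfies
$$\phi_u(\mathbf 1_{\Sigma a=u})\ge\gamma\|\phi_u\|_1>0 .$$
Taking $W:=|\phi_u|/\|\phi_u\|_1$, and $X:=\operatorname{sgn}\phi_u$ on its support, proves (a).

**Larger spacing.** Let $\psi_M(v):=\psi(v/M)$ if $M$ divides $v$, and zero otherwise. Let $u:=\lfloor n/2\rfloor$. On $\{0,1\}^n$, define the design by
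$$W(a)X(a):=Z^{-1}2^{-n}\psi_M(u-\Sigma a),$$
where $Z$ normalizes $W$. Since $u$ is a mode of $\mathrm{Bin}_n$, we have $\kappa(0)\mathrm{Bin}_n(u)\le Z\le\mathrm{Bin}_n(u)$. Thus the contrast is at least $\kappa(0)$, and $Z^{-1}\le(n+1)/\kappa(0)$.

For a subcube $Q$ with $r$ free coordinates, $\phi(\mathbf 1_Q)$ equals $Z^{-1}|Q|2^{-n}$ times a value of $\psi_M*\mathrm{Bin}_r$. The Fourier series of this convolution has modulus $|\hat\psi(M\xi)|\,|\cos(\xi/2)|^r$. It vanishes for $|\xi|\le2/M$, and is at most $\cos^r(1/M)\le e^{-r/(2M^2)}$ elsewhere in $[-\pi,\pi]$. Fourier inversion proves (b). ∎

### A.2 Proof of Proposition 3.2

Let $y_0:=0$ for the absolute loss and $y_0:=1$ for the hinge loss. In both cases, $\ell(\cdot,y_0)$ is affine on either side of $y_0$, where its slope jumps by at least one.

**Encoding.** For $\theta\in\{u\pm M/2\}$, encode $(a,z)$ by
$$x_i:=\frac{2y_0}{3\sqrt n}+\frac{a_i-\theta/n}{10B}\quad(i\le n),\qquad x_{n+1}:=\frac z3 .$$
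Positive contrast implies $|u|\le B\sqrt n$, so $|\theta|\le\frac32B\sqrt n$. Thus $\|x\|^2\le(\frac23+\frac14)^2+\frac19<1$.

Let $w^0$ have entries $3/(2\sqrt n)$ on the first $n$ attributes and zero elsewhere. Then $\langle w^0,x\rangle=y_0+r(a)$, where on the support
$$r(a):=\frac{3(\Sigma a-\theta)}{20B\sqrt n},\qquad h:=\frac{3M}{40B\sqrt n}\le|r(a)|\le\frac38 .$$

Let $F_\theta(a)$ be the slope of $\ell(\cdot,y_0)$ at $y_0+r(a)$. On the support, the two choices of $\theta$ give functions that differ by the slope jump times $\mathbf 1_{\Sigma a=u}$. We can therefore fix $\theta$ with $|\phi(F_\theta)|\ge\gamma/2$.

**Distributions.** To sample from $P_\sigma$, $\sigma=\pm1$, draw $a\sim W$. With probability $1/2$, set $y:=y_0$ and $z:=\sigma X(a)$. Otherwise set $y:=\operatorname{sgn}r(a)$ and draw $z$ uniformly. This gives (i).

**No predictor is good for both.** Under $(P_++P_-)/2$, the label given $x$ is $y_0$ or $\operatorname{sgn}r(a)$ with equal probability. The prediction $y_0+r(a)$ minimizes the conditional risk:

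- For the absolute loss, it lies between the two labels.
- For the hinge loss with $r(a)>0$, the loss is zero.
- For the hinge loss with $r(a)<0$, the labels are opposite and every prediction in $[-1,1]$ is optimal.

Since $w^0$ ignores $z$, it has the same risk $\mathcal R^0$ under both distributions. Hence $\mathcal R_+(f)+\mathcal R_-(f)\ge2\mathcal R^0$ for every $f$.

Now set coordinate $n+1$ of $w^0$ to $\pm3h$. The norm stays below $2$, and predictions move by $\pm hz$ without crossing a kink. Examples with uniform $z$ contribute no change on average. The risk under $P_\sigma$ thus changes by $\pm\frac12\sigma h\,\phi(F_\theta)$, and its minimum over $\mathcal F_0$ is at most $\mathcal R^0-h\gamma/4$.

The two excess risks of any $f$ therefore sum to at least $h\gamma/2$. Each is at least $-1$, because the zero predictor has risk at most one. Couple the two outputs of the learner to agree with probability at least $1-\tau$. The larger expected excess risk is then at least
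$$\tfrac12\big[(1-\tau)h\gamma/2-2\tau\big]\ge h\gamma/4-2\tau,$$
which implies (ii). ∎

### A.3 Proof of Proposition 3.3

Extend the right derivative $\ell'(\cdot,y)$ periodically from $[-\pi,\pi)$. Let $g_y(s):=\mathbb E\,\ell'(s+\zeta,y)$, where $\zeta$ has the Jackson density. This is a trigonometric polynomial of degree at most $D$, bounded by one.

Let $s,s'\in[-2,2]$. If $|\zeta|\le1$, convexity and the Lipschitz property give
$$\ell'(s+\zeta,y)(s'-s)\le\ell(s',y)-\ell(s,y)+2|\zeta| .$$
If $|\zeta|>1$, the same holds with $8|\zeta|$ in place of $2|\zeta|$, because $|s'-s|\le4$. Hence
$$\ell(s,y)-\ell(s',y)\le g_y(s)(s-s')+C/D .$$

Projected gradient descent from zero with step $\eta$ satisfies, for $\|w^*\|\le2$ (Zinkevich, 2003),
$$\sum_{j\le m}\langle\hat G^{(j)},w^{(j)}-w^*\rangle\le\frac2\eta+\frac\eta2\sum_{j\le m}\|\hat G^{(j)}\|^2 .$$
Take expectations with $\eta=2/\sqrt{\Gamma m}$. The bias costs at most $4\beta$ per step, since $\|w^{(j)}-w^*\|\le4$. Convexity of the risk gives the claim. ∎

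### A.4 Proof of Proposition 3.4

Let $Y_i$ be the sum over $S$ in (2). It is the multilinear extension of $S\mapsto\nu(S\cup\{i\})$, evaluated at $\omega_j:=\mathbf 1_{j\in T}/p_j$ for $j\ne i$. Expanding this polynomial around the all-ones vector gives
$$Y_i=\sum_{S\subseteq N\setminus\{i\}}\Delta_S(N\setminus S)\prod_{j\in S}(\omega_j-1).$$
The variables $\omega_j-1$ are independent and centered, with variance $(1-p_j)/p_j$. Thus $\mathbb EY_i=\nu(N)$, and orthogonality together with (1) gives $\mathbb EY_i^2\le V$.

Since $Y_i$ is independent of $\mathbf 1_{i\in T}$, we obtain $\mathbb E\hat G_i^2\le x_i^2V/p_i$. By Cauchy–Schwarz,
$$|\mathbb E\hat G_i-\nu(N)x_i|=|x_i|\,\big|\mathbb E[Y_i\mathbf 1_{|T\setminus\{i\}|\ge k}]\big|\le|x_i|\sqrt{V\Pr(|T|\ge k)} .$$

Let $\alpha:=k/d$. Markov's inequality for $4^{|T|}$ and the inequality of arithmetic and geometric means yield
$$\Pr(|T|\ge k)\le4^{-k}\prod_i(1+3p_i)\le e^{-d\,h(\alpha)},\qquad h(\alpha):=\alpha\log4+\log(1-3\alpha/4).$$
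We have $h(0)=h(1)=0$ and $h''\le-1/2$ on $[0,1]$, so $h(\alpha)\ge\alpha(1-\alpha)/4$. The probability is therefore at most $e^{-\rho/4}$. Summing over coordinates with $\|x\|\le1$ finishes the proof. ∎

For a single frequency $e^{\mathrm i\xi s}$ of $g_y$, the sum $Y_i$ factors as
$$e^{\mathrm i\xi w_ix_i}\prod_{j\in T\setminus\{i\}}\Big(1+\frac{e^{\mathrm i\xi w_jx_j}-1}{p_j}\Big).$$
Hence (2) is computable in polynomial time.

### A.5 Proof of Theorem 3.5

**Upper bound.** Let $\lambda:=4(d-k)/(dk)=4\rho/k^2$. At the iterate $w$, put
$$v_i:=\frac{w_i^2}8+\frac{1-\|w\|^2/8}d,\qquad p_i:=\frac{v_i}{v_i+\lambda}.$$
The learner draws $T$ and reads it only if $|T|\le k$.

The $v_i$ sum to one. By concavity, the mean of the $p_i$ is at most $1/(1+\lambda d)=k/(4d-3k)$. Moreover, $v_i\ge1/(2d)$ gives $1/p_i\le8d/k$, and $v_i\ge w_i^2/8$ gives $V\le e^{8\lambda D^2}$. Choose
$$D:=\Big\lfloor\min\Big\{\frac k{16},\sqrt{\frac{\log m}{24\lambda}}\Big\}\Big\rfloor .$$
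If $D=0$, the claimed rate is bounded below by a constant, and the zero predictor attains it.

Otherwise $1/D$ has the claimed order, and $V\le\min\{e^{\rho/8},m^{1/3}\}$. Proposition 3.4 gives
$$\beta\le e^{-\rho/16},\qquad\Gamma/m\le8d\,m^{-2/3}/k\le8/k^2 .$$
If $k\le d/2$, then $\rho\ge k/2$. If $d/2<k\le d-32\log d$, then $\rho\ge16\log d$. In both cases $\beta=O(1/k)$, and Proposition 3.3 applies.

For the remaining $k$, use the smaller budget $k':=\lfloor\max\{d/2,\,d-32\log d\}\rfloor$. Since $k'\ge d/3$ and $d-k'=O(\log d)$, its rate is $O(1/d)$.

**Lower bound, first term.** Use Theorem 3.1(a) with $n=k$ in Proposition 3.2. Each transcript of an example omits $z$ or one of the $a_i$. By (i), it has the same probability under $P_+$ and $P_-$. Thus $\tau=0$ and $\mathcal E\ge c/k$.

**Lower bound, second term.** Use Theorem 3.1(b) with $n:=\min\{d-1,2k\}$ and $B=\sqrt n$. A transcript that omits $z$ has equal probabilities under $P_\pm$. A transcript that contains $z$ leaves at least
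$$r:=n-k+1\ge\min\{k,d-k\}$$
coordinates of $a$ free.

Switch the examples from $P_+$ to $P_-$ one at a time. Given the other examples and its own randomness, the learner reads the switched example by a decision tree of depth at most $k$. For each label, the leaves partition the pairs $(a,z)$ into subcubes. Summing the bound of Theorem 3.1(b) over leaves and examples gives $\tau\le Cmd\,e^{-r/(2M^2)}$.

Take $M:=\lfloor\sqrt{r/(A\log m)}\rfloor\le n$ for a large constant $A$. If $M\ge1$, then $\tau\le\gamma/(240d)$, and
$$\mathcal E\ge\frac{\gamma M}{120n}\ge\frac ck\sqrt{\frac r{\log m}} .$$
If $M=0$, the right-hand side is $O(1/k)$ and is covered by the first term. Finally, $r/k^2\ge(d-k)/(dk)$. ∎

### A.6 Proof of Theorem 3.6

**Lower bound.** Use Theorem 3.1(a) with $n=K-1$. Unless $T$ contains the first $K$ attributes, the observation has the same law under $P_\pm$. Thus $\tau\le m\bar\mu_K$ in Proposition 3.2.

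**Upper bound.** We may assume $K\ge1024$ and $\bar\mu_K>0$. Let $D:=\lfloor K/1024\rfloor$ and $J:=32D$. For every size $t\ge J$, we construct an estimate which, given $|T|=t$, has
$$\text{bias at most }1/D\qquad\text{and}\qquad\text{second moment at most }10D/\mu_J(t).\tag{4}$$
Throughout, we use $\sum_i|w_ix_i|\le2$.

*Sizes $t\le d/2$.* Set
$$\hat G_i:=\mathbf 1_{i\in T}\,x_i\sum_{S\subseteq T\setminus\{i\},\ |S|<16D}\frac{\Delta_S(\{i\})}{\mu_{|S|+1}(t)} .$$
We have $\sum_{S\subseteq N\setminus\{i\}}\Delta_S(\{i\})=\nu(N)$. By (1), the terms of order $j$ have total absolute value at most $(2D)^j/j!$. The bias is therefore at most $\sum_{j\ge16D}(e/8)^j\le1/D$.

Minkowski's inequality bounds the second moment by $e^{4D}/\mu_{16D}(t)$. This is at most $1/\mu_J(t)$, because $\mu_J(t)\le2^{-16D}\mu_{16D}(t)$. For each frequency of $g_y$, the sum of order $j$ is a multiple of an elementary symmetric polynomial, so the estimate is computable in polynomial time.

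*Sizes $t>d/2$.* Let
$$k:=\min\{t,\,d-\lceil32\log D\rceil\}\ge d/2,\qquad p:=\frac k{4d-3k}\ge\frac15 .$$
Draw a binomial size $t'$ with parameters $d$ and $p$. If $t'>k$, return zero. Otherwise apply (2) to a uniform subset of $T$ of size $t'$. This reproduces exactly the law of (2) with all $p_i=p$.

Here $(1-p)/p\le8(d-k)/d$ and $\sum_i\min\{2,D|w_ix_i|\}^2\le4D$. Since $J\le d/32$,
$$V\le e^{J(d-k)/d}\le e^{(d-k)/32}.$$
As $\rho\ge(d-k)/2$, Proposition 3.4 bounds the bias by $e^{-(d-k)/32}\le1/D$. Moreover, $d-k\le d-t+32\log D+1$, so
$$V\le2D\,e^{J(d-t)/d}\le2D(d/t)^J\le2D/\mu_J(t).$$
This proves (4).

*Combining the sizes.* Multiply the estimate for size $t$ by $\mu_J(t)/\bar\mu_J$, which is zero for $t<J$. These weights are nonnegative and have mean one. By (4), we obtain $\beta\le1/D$ and $\Gamma\le10D/\bar\mu_J\le10D/\bar\mu_K$. Proposition 3.3 concludes the proof. ∎

### A.7 Proof of Corollary 3.7

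Whenever an order chosen for an upper bound is below two, the claimed rate is at least a constant, and the zero predictor attains it.

(a) Here $\bar\mu_K=e^{-\lambda K}$. For the upper bound, take $K:=\lfloor\log m/(4\lambda)\rfloor$. Then $m\bar\mu_K\ge m^{3/4}$ and $K=O(m^{1/4})$, so Theorem 3.6 gives $O(1/K)$.

For the lower bound, take $K:=1+\lceil A\log m/\lambda\rceil\le d$. Then $m\bar\mu_K\le m^{1-A}$ and $K\le3Am^2$. For a large constant $A$, the lower bound of Theorem 3.6 is at least $c/(2K)$.

(b) Let $\lambda:=\log(d/k)$. For $K\le k/2$,
$$1/\bar\mu_K=\prod_{i=0}^{K-1}\Big(1+\frac{d-k}{k-i}\Big)\le e^{2\lambda K}.$$
Take $K:=\lfloor\min\{k/2,\log m/(8\lambda)\}\rfloor$. Then $m\bar\mu_K\ge m^{3/4}\ge K^3$, which gives the upper bound.

For the lower bound, $K=k+1$ has $\bar\mu_K=0$ and gives $\Omega(1/k)$. Next take $K:=1+\lceil A\log m/\lambda\rceil$. If $K\le d$, then $\bar\mu_K\le m^{-A}$ and $K\le m$ give $\Omega(\lambda/\log m)$. If $K>d$, then $\lambda/\log m=O(1/k)$. ∎

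### A.8 Proof of Theorem 3.8

Since $f=f_+-(-f)_+$, we have $\mathcal F_0\subseteq\mathcal F_L$ and thus $\mathcal E\le\mathcal E_L$. For the upper bound, we approximate every loss function by a polynomial and then estimate moments. Constants may now depend on $L$.

**Polynomial approximation.** Let $\tilde x:=(x,y)$. For a polynomial $P$, let $\|P\|_*$ be the least value of $\sum_j\|C_j\|_F$ over representations $P=\sum_j\langle C_j,\tilde x^{\otimes j}\rangle$. This norm is submultiplicative.

Say that a family of functions has *grade* $\alpha$ if there is $A\ge2$ with the following property. For each member $f$ and each $K\ge1$, some real polynomial $P$ satisfies
$$\deg P\le K,\qquad\|P\|_*\le A^K,\qquad\sup_{\|x\|\le1,\,|y|\le1}|f-P|\le A\log^\alpha(eK)/K .$$
Such a family is uniformly bounded, and $\mathcal F_0$ has grade $0$. The grade is preserved by linear combinations with coefficients of $\ell_1$ norm at most two, and by the maps $f\mapsto f-y$ and $f\mapsto1-yf$.

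**Lemma A.1.** Composition with a fixed $1$-Lipschitz function $\sigma$ raises the grade by at most one.

*Proof.* Fix $D\ge2$. Restrict $\sigma$ to an interval containing the range of the family, extend it periodically by reflection, and convolve with a rescaled Jackson kernel. This gives a $1$-Lipschitz function $\tilde\sigma(s)=\sum_\xi c_\xi e^{\mathrm i\xi s}$ within $O(1/D)$ of $\sigma$ on that interval. It has $O(D)$ frequencies $|\xi|\le D$ and bounded coefficients.

Let $P_l$ be the approximation of $f$ for degree $2^l$, and let $P_{-1}:=0$. The residuals $G_l:=P_l-P_{l-1}$ satisfy
$$\|G_l\|_*\le2A^{2^l},\qquad\sup|G_l|=O\big((l+1)^\alpha2^{-l}\big).$$
Let $l^*$ be minimal with $2^{l^*}\ge D\log^\alpha(eD)$. Then $l^*=O(\log D)$ and $|\sigma(f)-\tilde\sigma(P_{l^*})|=O(1/D)$.

In each product $e^{\mathrm i\xi P_{l^*}}=\prod_{l=0}^{l^*}e^{\mathrm i\xi G_l}$, replace the exponential in factor $l$ by its Taylor polynomial of degree
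$$n_l:=\big\lceil C'\big(D(l+1)^\alpha2^{-l}+\log D\big)\big\rceil .$$
For large $C'$, we have $n_l\ge e^2D\sup|G_l|$, and the error in each factor is at most $e^{-n_l}\le D^{-4}$. The exact factors have modulus one, so the total additional error is $O(1/D)$.

The resulting polynomial has degree at most
$$K':=\sum_{l\le l^*}2^ln_l=O(D\log^{\alpha+1}D).$$
Since $D\le2^ln_l$, factor $l$ has norm at most
$$\sum_{j\le n_l}\frac{(2^{l+1}n_lA^{2^l})^j}{j!}\le\big(e\,2^{l+1}A^{2^l}\big)^{n_l}\le(2eA)^{2^ln_l}.$$
The polynomial, and hence its real part, has norm at most $O(D)(2eA)^{K'}$.

Given $K$, choose $D:=\lfloor cK/\log^{\alpha+1}(eK)\rfloor$ with $c$ small enough that $K'\le K$. If $D<2$, then $K$ is bounded and the zero polynomial suffices. ∎

Apply the lemma once per layer and once for the loss. The functions $\ell(f(x),y)$ with $f\in\mathcal F_L$ then have grade $L+1$. Fix corresponding polynomials $P_f$ of degree at most $K$.

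**Estimation.** For $j\le K$, we estimate the moment tensor $M_j:=\mathbb E\,\tilde x^{\otimes j}$ entrywise. If an entry involves the attribute set $S$, average its monomial times $\mathbf 1_{S\subseteq T}/\bar\mu_{|S|}$ over the sample. The resulting $\hat M_j$ is unbiased, and
$$\mathbb E\|\hat M_j-M_j\|_F^2\le\frac{\mathbb E\|\tilde x\|^{2j}}{m\bar\mu_K}\le\frac{2^j}{m\bar\mu_K}.$$
Substituting these tensors into $\mathbb EP_f$ gives risk estimates $\hat{\mathcal R}(f)$ with
$$\mathbb E\sup_{f\in\mathcal F_L}|\hat{\mathcal R}(f)-\mathcal R(f)|\le\frac{A\log^{L+1}(eK)}K+A^K\sqrt{\frac{2^{K+1}}{m\bar\mu_K}} .$$
A minimizer of $\hat{\mathcal R}$ up to $1/K$ has expected excess risk at most twice this quantity plus $1/K$. This proves the general bound.

For independent missingness, take $K:=\lfloor c\log m\rfloor$ with $c$ small enough that the second term is at most $m^{-1/4}$. Bounded values of $m$ are absorbed in the constants. The lower bound follows from Corollary 3.7(a) and monotonicity in $m$. ∎
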